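# THE PRICE OF ANARCHY OF MEAN-CENTRIC EQUILIBRIUM: HOW MUCH AVERAGING DOES IT TAKE TO BEAT NASH?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a mean-centric equilibrium (MCE), each player best responds to an average of strategies. The concept was proposed as an inexpensive substitute for Nash equilibrium (NE). This paper determines what the substitution does to the social cost in atomic congestion games with polynomial latencies of degree $d$. With one centroid and $n$ players, the price of anarchy is exactly $\mathbb E[\mathrm{Bin}(n,1/n)^{d+1}]$, which increases to the Bell number $B_{d+1}$. Untaxed selfish players thus attain the best factor available to a polynomial-time planner unless P = NP. When players are averaged only within classes of size at least $k$, the price of anarchy is determined for every $k$ and $d$. It is smaller than the Nash value if and only if $k$ exceeds the positive root of $x^{d+1}=(x+1)^d$, and for large $d$ it falls by a factor $e^{d+o(d)}$ across this threshold. The key tool is a reversal of Newton's inequalities for polynomials whose roots all have high multiplicity.

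## I. INTRODUCTION

A player in a large game can seldom follow every opponent. Swenson, Kar and Xavier proposed empirical centroid fictitious play (ECFP), in which players follow only the average of the empirical distributions [2]. They identified its limit points as the mean-centric equilibria [1], and later allowed one centroid for each of several classes of players [3]. The motivation in these works is economy of information and computation. We ask what that economy does to the social cost, and how the answer depends on the number of players averaged together.

Congestion games [4] provide exact benchmarks. For polynomial latencies of degree $d$, the worst ratio of NE cost to optimal cost, the *price of anarchy*, is known [5]–[7]. So is the best ratio attainable with tolls that depend only on the latency of the tolled resource [8]. Tolls computed from the whole instance [9], [10] and centralized rounding [11] reach the Bell number $B_{d+1}$. Approximating the optimum within any smaller factor is NP-hard [12, Corollary 1].

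We find that averaging improves the worst case, and that a single centroid reaches $B_{d+1}$ with no intervention at all.

| $d$ | NE [6] | NE, best local tolls [8] | MCE, classes of size $\ge 10$ | MCE, one centroid |
|---|---|---|---|---|
| 1 | 2.50 | 2.012 | 2.05 | 2 |
| 2 | 9.58 | 5.101 | 5.46 | 5 |
| 3 | 41.54 | 15.551 | 17.86 | 15 |
| 4 | 267.64 | 55.452 | 69.11 | 52 |

Bell numbers also arise for mixed equilibria on identical parallel links [13]. Responding to class averages is the idea behind analogy-based expectations [14], and the effect of distorted perceptions of congestion on efficiency is studied in [15]. Perceived latencies similar to ours occur in games with random participation [16]. There the optimum is subject to the same randomness, whereas our benchmark is the deterministic optimum.

The paper makes three contributions. (i) We find the price of anarchy of MCE, as defined in [1], for every number of players (Theorem 2). (ii) We find it for every minimum class size (Theorem 3). (iii) We locate the class size at which averaging begins to help, and show that the transition is sharp (Theorem 4). The upper bounds use the smoothness method of [5]–[7] and a convex-order comparison in the spirit of [11], [12]. The lower bound adapts the cyclic constructions of [6], [7]. The additional difficulty is to identify the worst load distribution that class centroids can generate, which is done in Lemmas 3 and 4.

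Section II fixes the model and Section III recalls how MCE are learned. The results are proved in Section IV, and Section V discusses their scope.

## II. PRELIMINARIES

A congestion game has players $N=\{1,\dots,n\}$, a finite set of resources $\mathcal R$, and nonempty action sets $Y_i\subseteq 2^{\mathcal R}$. In a profile $y$, the load $\ell_r(y)$ is the number of players whose action contains $r$. The utilities and the social cost are
$$u_i(y)=-\sum_{r\in y_i}c_r(\ell_r(y)),\qquad SC(y)=\sum_r \ell_r(y)\,c_r(\ell_r(y)).$$
Throughout, $d\ge1$ is an integer and the following holds.

**A.1.** *Each latency is a polynomial $c_r(\ell)=\sum_{j=0}^d a_{rj}\ell^j$ with $a_{rj}\ge0$.*

Let $Y=\bigcup_i Y_i$. The formulas above make sense on all of $Y^n$. Let $\Delta_i$ be the set of distributions on $Y$ supported on $Y_i$. For a mixed profile $p$, we write $U_i(p)$ and $SC(p)$ for expectations under independent play. Let $OPT$ be the minimum of $SC$ over $\prod_iY_i$.

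Fix a partition of $N$ into classes. The centroid of a class $C$ is $|C|^{-1}\sum_{i\in C}p_i$. Let $\bar p_{-i}$ be the tuple that assigns to each opponent of $i$ the centroid of that opponent's class. A profile $p\in\prod_i\Delta_i$ is an MCE if
$$U_i(p_i,\bar p_{-i})\ge U_i(p_i',\bar p_{-i})\qquad\forall p_i'\in\Delta_i,\ \forall i. \tag{1}$$
A single class gives the concept of [1], and singleton classes give NE. Members of a class may have different action sets. We always evaluate an MCE by its true cost $SC(p)$.

Let $\Phi_d>1$ be the positive root of $x^{d+1}=(x+1)^d$. It is never an integer, and $\Phi_d\sim d/\ln d$ as $d\to\infty$. Put $\kappa=\lfloor\Phi_d\rfloor$. By [6], [7], the price of anarchy of mixed NE under A.1 is
$$\nu_d=\frac{(\kappa+1)^{2d+1}-\kappa^{d+1}(\kappa+2)^d}{(\kappa+1)^{d+1}-(\kappa+2)^d+(\kappa+1)^d-\kappa^{d+1}}. \tag{2}$$
Equivalently, $(\nu_d,\nu_d)$ lies strictly between the points $(\ell^{d+1},(1+\ell)^d)$, $\ell=\kappa,\kappa+1$, on the segment joining them.

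The Bell number $B_{d+1}$ is the $(d+1)$st moment of a Poisson variable with mean one. It satisfies $B_{d+1}^{1/d}\sim d/(e\ln d)$ [17].

We also use Hoeffding's comparison [18]: if $Z$ is a sum of $m$ independent Bernoulli variables with $\mathbb EZ=m\theta$, then $\mathbb Ef(Z)\le\mathbb Ef(\mathrm{Bin}(m,\theta))$ for every convex $f$.

## III. EMPIRICAL CENTROID FICTITIOUS PLAY

Let $q_i(t)$ be the empirical distribution of the first $t$ actions of player $i$. In ECFP, the action of $i$ in round $t+1$ is a best response in $Y_i$ to $\bar q_{-i}(t)$. The known convergence results take the following form here.

**Theorem 1** ([1, Theorem 2], [3, Theorem 1])**.** *Suppose that there is a single class, or that the members of each class share an action set. Then the distance from $q(t)$ to the set of MCE tends to zero.*

To see that the cited theorems apply, let $\phi(y)=-\sum_r\sum_{\ell=1}^{\ell_r(y)}c_r(\ell)$. This function is permutation invariant, and $u_i-\phi$ does not depend on $y_i$. The result of [3] concerns a common utility that is invariant under permutations within classes, and we apply it to $\phi$. The result of [1] concerns a common action set and utilities $f_i(y_i)+\phi(y)$. We apply it on $Y$, with $f_i$ zero on $Y_i$ and sufficiently negative elsewhere. Neither replacement changes a best response.

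Since $SC$ is continuous, in these cases every upper bound below also bounds $\limsup_t SC(q(t))$.

## IV. EFFICIENCY OF MEAN-CENTRIC EQUILIBRIUM

Fix an MCE $p$ and an optimal profile $y^*$, with loads $v_r=\ell_r(y^*)$. Let $L_r$ be the load of $r$ when every player independently plays the centroid of its class. Thus $L_r$ is a sum of independent variables $\mathrm{Bin}(|C|,\theta_{Cr})$, one for each class. Let $L_r^{-i}$ be the same load with player $i$ removed, and put $S=\sum_r\mathbb E[L_rc_r(L_r)]$.

**Lemma 1.** *There holds*
$$SC(p)\le S\le\sum_i\sum_{r\in y_i^*}\mathbb E\,c_r(1+L_r^{-i}).$$

*Proof:* The function $\ell c_r(\ell)$ is convex on $[0,\infty)$. Applying Hoeffding's comparison to one class at a time, conditionally on the others, gives the first inequality.

Let $p_{ir}$ be the probability that $i$ uses $r$ under $p_i$, and let $C(i)$ be the class of $i$. The law of $L_r^{-i}$ depends only on $C(i)$, so
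$$\mathbb E[L_rc_r(L_r)]=\sum_i\theta_{C(i)r}\,\mathbb Ec_r(1+L_r^{-i})=\sum_ip_{ir}\,\mathbb Ec_r(1+L_r^{-i}).$$
Hence $S=-\sum_iU_i(p_i,\bar p_{-i})$. Now apply (1) with $p_i'=y_i^*$. ∎

For $X\sim\mathrm{Bin}(m,\theta)$ and an integer $j\ge0$, define the following functions of $\theta$:
$$F_{m,j}=\mathbb E(1+X)^j,\quad G_{m,j}=\mathbb EX^{j+1},\quad H_{m,j}=\frac{G_{m,j}}{F_{m,j}},\quad \varepsilon_{m,j}=\frac{\theta F'_{m,j}}{F_{m,j}}.$$

**Lemma 2.**

*(a) $F_{m,j}(\theta)=\prod_{i=1}^j(1+\alpha_i\theta)$ for some $\alpha_i\ge0$.*

*(b) For $m\ge1$, $G_{m,j}=m\theta F_{m-1,j}$ and $H_{m,j}=\theta(m-\varepsilon_{m,j})$.*

*(c) For $m\ge1$, $H_{m,j}$ is nonincreasing in $j$, and $\varepsilon_{m,j}\le\mathbb E[X(1+X)^j]/F_{m,j}$.*

*Proof:* (a) Let $P_j(z)=\sum_\ell\binom m\ell(1+\ell)^jz^\ell$. Then $P_0=(1+z)^m$, $P_{j+1}=(zP_j)'$ and $P_j(0)=1$. By Rolle's theorem and induction, all roots of $P_j$ lie in $[-1,0)$ and at least $m-j$ of them equal $-1$. So $P_j=\prod_{i=1}^m(1+s_iz)$, where every $s_i\ge1$ and at most $j$ of them exceed 1. Finally,
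$$F_{m,j}=(1-\theta)^mP_j\Big(\frac{\theta}{1-\theta}\Big)=\prod_i\big(1+(s_i-1)\theta\big).$$

(b) The first identity follows from $\ell\binom m\ell=m\binom{m-1}{\ell-1}$. With $X'\sim\mathrm{Bin}(m-1,\theta)$ we have $F'_{m,j}=m\,\mathbb E[(2+X')^j-(1+X')^j]$. Conditioning on one trial gives $F_{m,j}=F_{m-1,j}+\theta F'_{m,j}/m$, which yields the second identity.

(c) By continuity assume $0<\theta<1$. Let $\bar\ell_j=\mathbb E[X(1+X)^j]/F_{m,j}=F_{m,j+1}/F_{m,j}-1$. By the Cauchy–Schwarz inequality, $\bar\ell_j$ is nondecreasing in $j$. Differentiating the binomial weights gives
$$(1-\theta)\varepsilon_{m,j}=\bar\ell_j-m\theta.$$
The first claim now follows from (b), and the second from $\bar\ell_j\le m$. ∎

### A. A Single Centroid

**Theorem 2.** *Let $\beta_{n,d}=\mathbb E[\mathrm{Bin}(n,1/n)^{d+1}]$. With $n$ players and a single class, every MCE satisfies $SC(p)\le\beta_{n,d}\,OPT$. Equality is attained for every $n$ and $d$. Moreover, $\beta_{n,d}$ increases to $B_{d+1}$ as $n\to\infty$.*

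*Proof:* Let $b(u)=F_{n-1,d}(u/n)$. By Lemma 2, $b(1)=\beta_{n,d}$ and $b$ is log-concave on $[0,\infty)$. With $\sigma=b'(1)/b(1)\ge0$ we therefore have $b(u)\le\beta_{n,d}\,e^{\sigma(u-1)}$. Since $1+\sigma-\sigma u\le e^{-\sigma(u-1)}$,
$$b(u)(1+\sigma-\sigma u)\le\beta_{n,d}\qquad(u\ge0). \tag{3}$$

Put $x_r=\mathbb EL_r$ and $g_r=\mathbb Ec_r(1+L_r^{-i})$, which does not depend on $i$. Lemmas 1 and 2(b) give $S=\sum_rx_rg_r\le\sum_rv_rg_r$. If $v_r\ge1$, then by Lemma 2(a),
$$g_r=\sum_ja_{rj}F_{n-1,j}\Big(\frac{x_r}n\Big)\le\sum_ja_{rj}v_r^jF_{n-1,j}\Big(\frac{x_r}{nv_r}\Big)\le c_r(v_r)\,b\Big(\frac{x_r}{v_r}\Big).$$
Together with (3), this gives
$$g_r\big((1+\sigma)v_r-\sigma x_r\big)\le\beta_{n,d}\,v_rc_r(v_r).$$
This inequality is trivial when the bracket is nonpositive, and in particular when $v_r=0$. Summing over $r$,
$$SC(p)\le S\le(1+\sigma)\sum_rv_rg_r-\sigma S\le\beta_{n,d}\,OPT.$$

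For equality, take $n$ parallel links with latency $\ell^d$, as in [13]. Uniform mixing by all players is an MCE of cost $n\beta_{n,d}$, and $OPT=n$.

Finally, in terms of Stirling numbers of the second kind,
$$\beta_{n,d}=\sum_{i=1}^{d+1}{d+1\brace i}\frac{n(n-1)\cdots(n-i+1)}{n^i},$$
and each fraction increases to 1. ∎

It matters that the centroid of [1] includes the player's own strategy. For $d=1$, expected costs depend only on the opponents' mean loads. Averaging over opponents alone would therefore give back NE and the factor $5/2$, in place of $\beta_{n,1}=2-1/n$.

### B. Reversing Newton's Inequalities

Let $\mathcal L_k$ be the family of finite sums of independent binomial variables, each having at least $k$ trials. If all classes have size at least $k$, then every $L_r$ lies in $\mathcal L_k$.

For a sum $L$ of $m$ independent Bernoulli variables, Newton's inequalities say that $\mathbb P(L=\ell)/\binom m\ell$ is log-concave. On $\mathcal L_k$, replacing $m$ by $k$ reverses the conclusion.

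**Lemma 3.** *Let $L=\sum_CX_C$, where the $X_C\sim\mathrm{Bin}(n_C,\theta_C)$ are independent, $n_C\ge k$ and $0<\theta_C<1$. Then $w_\ell=\mathbb P(L=\ell)/\binom k\ell$ is log-convex on $\{0,\dots,k\}$.*

*Proof:* Let $z_C=\theta_C/(1-\theta_C)$. Turning a failure in group $C$ into a success multiplies the probability of an outcome by $z_C$. Each outcome with $\ell+1$ successes arises from exactly $\ell+1$ such changes. Hence
$$(\ell+1)\,\mathbb P(L=\ell+1)=\mathbb P(L=\ell)\sum_Cz_C\,\mathbb E[n_C-X_C\mid L=\ell].$$
For $0\le\ell<k$ it follows that
$$\frac{w_{\ell+1}}{w_\ell}=\sum_Cz_C\left(1+\frac{n_C-k+\mathbb E[L-X_C\mid L=\ell]}{k-\ell}\right). \tag{4}$$

Consider one trial, with odds $z$, and let $L'$ count the successes among the other trials. Given $L=\ell$, the trial succeeds with odds $z\,\mathbb P(L'=\ell-1)/\mathbb P(L'=\ell)$. These odds are nondecreasing in $\ell$, because the law of $L'$ is log-concave. (This is a case of Efron's monotonicity theorem [19].)

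Summing over the trials outside $C$ shows that each numerator in (4) is nondecreasing in $\ell$. It is also nonnegative, since $n_C\ge k$. Thus $w_{\ell+1}/w_\ell$ is nondecreasing. ∎

Let $\mathcal E_k\subset\mathcal L_k$ consist of the variables $\mathrm{Bin}(k,\theta)$, $\theta\in[0,1]$, and the constants $m=\mathrm{Bin}(m,1)$, $m>k$. A standard two-crossing argument (cf. [20]) reduces $\mathcal L_k$ to $\mathcal E_k$.

**Lemma 4.** *Let $h:\{0,1,\dots\}\to\mathbb R$ be such that $\{h>0\}$ is a set of consecutive integers, possibly empty. If $\mathbb Eh(X)\le0$ for all $X\in\mathcal E_k$, then $\mathbb Eh(L)\le0$ for all $L\in\mathcal L_k$.*

*Proof:* By continuity assume that $L$ is as in Lemma 3. The hypothesis gives $h(0)\le0$ and $h(\ell)\le0$ for $\ell\ge k$. If $h$ is never positive, we are done. Otherwise $\{h>0\}=\{a+1,\dots,b-1\}$ with $0\le a<b\le k$.

Choose $A,z>0$ so that $Az^\ell=w_\ell$ at $\ell=a$ and $\ell=b$. By Lemma 3, $w_\ell\le Az^\ell$ between $a$ and $b$, and $w_\ell\ge Az^\ell$ elsewhere in $\{0,\dots,k\}$. Therefore
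$$\mathbb Eh(L)\le\sum_{\ell=0}^k\binom k\ell w_\ell h(\ell)\le A\sum_{\ell=0}^k\binom k\ell z^\ell h(\ell)=A(1+z)^k\,\mathbb Eh\Big(\mathrm{Bin}\big(k,\tfrac z{1+z}\big)\Big)\le0.\qquad∎$$

### C. Main Result

Let $\rho_{k,d}$ be the least constant such that $SC(p)\le\rho_{k,d}\,OPT$ for every game satisfying A.1, every partition into classes of size at least $k$, and every MCE $p$. The number of classes is unrestricted. For $0<\mu<1$, put
$$T_\mu(X,v)=\mathbb E\left[\Big(\frac{1+X}v\Big)^d-\mu\Big(\frac Xv\Big)^{d+1}\right],\qquad\lambda_k(\mu)=\sup_{X\in\mathcal E_k,\ v\in\{1,2,\dots\}}T_\mu(X,v).$$
Taking $X=0$ and $v=1$ shows that $\lambda_k(\mu)\ge1$. Also $\lambda_k(\mu)\le\sup_{u\ge0}[(1+u)^d-\mu u^{d+1}]<\infty$.

**Theorem 3.** *For all $k,d\ge1$,*
$$\rho_{k,d}=\inf_{0<\mu<1}\frac{\lambda_k(\mu)}{1-\mu}. \tag{5}$$
*The value is approached by games in which the members of each class share an action set, at profiles that are both MCE and NE.*

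*Proof:* *Upper bound.* Fix $\mu$ and write $\lambda=\lambda_k(\mu)$. For integers $0\le j\le d$ and $v\ge1$, let
$$h(\ell)=\Big(\frac{1+\ell}v\Big)^j-\mu\Big(\frac\ell v\Big)^{j+1}-\lambda.$$
For $X\sim\mathrm{Bin}(m,\theta)$ in $\mathcal E_k$,
$$\mathbb Eh(X)+\lambda=\frac{F_{m,j}}{v^j}\Big(1-\frac{\mu H_{m,j}}v\Big). \tag{6}$$
Jensen's inequality gives $F_{m,j}/v^j\le\max\{1,F_{m,d}/v^d\}$, and Lemma 2(c) gives $H_{m,j}\ge H_{m,d}$. Hence (6) is at most $\max\{1,T_\mu(X,v)\}\le\lambda$, that is, $\mathbb Eh(X)\le0$.

As a function of a real variable $\ell>0$, the ratio $h'(\ell)/\ell^j$ is nonincreasing. So $h$ is unimodal and Lemma 4 applies. It gives
$$v\,\mathbb E(1+L)^j\le\lambda v^{j+1}+\mu\,\mathbb EL^{j+1}\qquad(L\in\mathcal L_k),$$
which also holds for $v=0$. Take $(L,v)=(L_r,v_r)$, multiply by $a_{rj}$, and sum over $r$ and $j$. Since $L_r^{-i}\le L_r$, Lemma 1 yields $S\le\lambda\,OPT+\mu S$. Thus $SC(p)\le\frac{\lambda}{1-\mu}OPT$.

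*A worst-case mixture.* Let $\rho>0$ be smaller than the right side of (5). Associate with each pair $(X,v)$ the point
$$(g,f)=\Big(\mathbb E(X/v)^{d+1},\ \mathbb E\big((1+X)/v\big)^d\Big),$$
so that $T_\mu(X,v)=f-\mu g$. Let $K$ be the convex hull of the points for which $X\in\mathcal E_k$ has a rational success probability.

We claim that $K$ meets the open cone $\{f>g>\rho\}$. Otherwise, separation gives $(a,b)\ne0$ with $b\ge0$, $a+b\ge0$, and $ag+bf\le(a+b)\rho$ on $K$. Large constants $X$ with $v=1$ force $a<0$. We may therefore normalize to $b=1$ and $a=-\mu$ with $0<\mu\le1$. The point $(0,1)\in K$ forces $\mu<1$. By continuity in $\theta$ we obtain $\lambda_k(\mu)\le(1-\mu)\rho$, contrary to the choice of $\rho$.

Consequently there are finitely many types $s$, with $X_s\sim\mathrm{Bin}(m_s,\theta_s)$, $m_s\ge k$, rational $\theta_s$, integers $v_s\ge1$, and weights $\gamma_s>0$ summing to one, whose points $(g_s,f_s)$ satisfy
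$$\rho<g:=\sum_s\gamma_sg_s<f:=\sum_s\gamma_sf_s.$$

*The game.* Let $D$ be a common denominator of the $\theta_s$, and fix an integer $J>\max_sv_s$. A *role* is a pair $\omega=(s,i)$ with $1\le i\le m_s$. Give it the share $\pi_\omega=\gamma_sg_s/(m_sg)$, so that the shares sum to one.

There is one player for each block $b\in\mathbb Z_J$ and each role. The $m_s$ players of type $s$ in a block form a class. The resources are the tuples $(b,s,\omega,e)$, where $\omega$ is any role and $e\in\mathbb Z_D$. Such a resource has latency
$$\frac{\gamma_s\pi_\omega}{D\,v_s^{d+1}}\,\ell^d.$$
The player in block $b$ with role $\omega=(s,i)$ has two kinds of action.

- A *home* action chooses a cyclic arc $I\subseteq\mathbb Z_D$ of length $\theta_sD$ and uses all resources $(b,s,\cdot,e)$ with $e\in I$.
- The *away* action uses all resources $(b-t,s',\omega,\cdot)$, for every type $s'$ and $1\le t\le v_{s'}$.

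Empty actions may be padded with a resource of zero latency.

Let each player choose a uniformly random home action. Every strategy then equals the centroid of its class, and each resource $(b,s,\cdot,\cdot)$ has load distributed as $X_s$. By Lemma 2(b), every home action of a player with role $\omega=(s,i)$ has expected cost
$$\frac{\gamma_s\theta_sF_{m_s-1,d}(\theta_s)}{v_s^{d+1}}=\frac{\gamma_sg_s}{m_s}=\pi_\omega g.$$
The away action uses only resources of other blocks, so its expected cost is
$$\pi_\omega\sum_{s'}v_{s'}\,\frac{\gamma_{s'}\,\mathbb E(1+X_{s'})^d}{v_{s'}^{d+1}}=\pi_\omega f\ge\pi_\omega g.$$
The profile is therefore both an MCE and a NE, and its social cost is $Jg$.

If all players go away, each resource $(b,s,\cdot,\cdot)$ has load $v_s$ and the social cost is $J$. Hence $\rho_{k,d}\ge g>\rho$. Finally, classmates have equal shares, so giving each player the away actions of its classmates preserves the equilibrium. ∎

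### D. The Threshold

**Theorem 4.**

*(a) $\rho_{k,d}=\nu_d$ if $k<\Phi_d$, and $\rho_{k,d}<\nu_d$ if $k>\Phi_d$.*

*(b) Suppose $k\ge2$ and $(1+1/k)^d\le2$. There is a unique $\theta^*\in(0,1)$ for which $X\sim\mathrm{Bin}(k,\theta^*)$ satisfies $\mathbb EX^{d+1}=\mathbb E(1+X)^d$, and $\rho_{k,d}$ is this common value. In particular, $\rho_{k,1}=1+\sqrt{k/(k-1)}$ for $k\ge2$. For each $d$, $\rho_{k,d}$ decreases to $B_{d+1}$ as $k\to\infty$.*

*(c) Fix $\delta>0$ and let $d\to\infty$. Then $\rho_{k,d}^{1/d}\sim\Phi_d$ for $k<\Phi_d$, whereas $\rho_{k,d}^{1/d}\sim\Phi_d/e\sim B_{d+1}^{1/d}$ uniformly for $k\ge(1+\delta)\Phi_d$.*

The intuition is that the worst NE relies on resources carrying exactly $\kappa$ players with certainty. The centroid of a class with more than $\kappa$ members cannot describe such a load.

*Proof:* (a) The profiles constructed in Theorem 3 are NE, so $\rho_{k,d}\le\nu_d$. If $k\le\kappa$, then $\mathcal E_k$ contains the constants $\kappa$ and $\kappa+1$. The remark after (2) then gives $\lambda_k(\mu)\ge(1-\mu)\nu_d$ for every $\mu$, and so $\rho_{k,d}=\nu_d$.

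Now let $k\ge\kappa+1$. The function $\lambda_1$ is convex and finite, hence continuous, and $\lambda_1(\mu)/(1-\mu)\to\infty$ at both ends of $(0,1)$. So there is $\mu_0$ with $\lambda_0:=\lambda_1(\mu_0)=(1-\mu_0)\nu_d$. Put
$$h_v(\ell)=T_{\mu_0}(\ell,v)-\lambda_0,$$
which is nonpositive for all integers $\ell\ge0$ and $v\ge1$. The remark after (2) forces $h_1(\kappa)=h_1(\kappa+1)=0$. Since $h_1$ is strictly unimodal and $\kappa\ge1$, we have $h_1(0)<0$.

Fix $g_0$ with $\nu_d<g_0<(\kappa+1)^{d+1}$. We claim that for some $\eta>0$,
$$\mathbb Eh_v(X)\le-\eta\quad\text{whenever }X\in\mathcal E_k\text{ and }\mathbb E(X/v)^{d+1}<g_0. \tag{7}$$
If $v=1$, such an $X$ is $\mathrm{Bin}(k,\theta)$ with $\theta$ bounded away from 1. Then $\mathbb P(X=0)$ is bounded below, and (7) follows from $h_1(0)<0$.

If $v\ge2$, let $a=\lfloor\ell/v\rfloor$. The interval $[\ell/v,(\ell+1)/v]$ lies in $[a,a+1]$ and has length at most $1/2$. One of its endpoints is thus at least $1/4$ from the corresponding endpoint of $[a,a+1]$. Hence $h_v(\ell)\le h_1(a)-\mu_04^{-(d+1)}$, and (7) holds in this case too.

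Choose $\xi>0$ with $\xi g_0\le\eta$ and $\mu_0+\xi<1$. For every $X\in\mathcal E_k$ and $v\ge1$, whether or not (7) applies,
$$T_{\mu_0+\xi}(X,v)=\lambda_0+\mathbb Eh_v(X)-\xi\,\mathbb E(X/v)^{d+1}\le\lambda_0-\xi g_0<(1-\mu_0-\xi)\nu_d.$$
By (5), $\rho_{k,d}<\nu_d$.

(b) Drop the subscripts $(k,d)$ from $F,G,H,\varepsilon$. By Lemma 2(a), $\varepsilon=\sum_{i=1}^d\tau_i$ with $\tau_i=\alpha_i\theta/(1+\alpha_i\theta)$. Thus $\varepsilon$ is increasing, and
$$\theta\varepsilon'=\sum_i\tau_i(1-\tau_i)\le\varepsilon(1-\varepsilon/d).$$
By hypothesis $k-\varepsilon(1)=H(1)=k^{d+1}/(k+1)^d\ge k/2$. So $\varepsilon\le k-\varepsilon$ on $[0,1]$, and for $\theta>0$,
$$\frac{\theta H'}H=1-\frac{\theta\varepsilon'}{k-\varepsilon}\ge\frac\varepsilon d>0.$$
Therefore $H$ is strictly increasing and $F/H^d$ is nonincreasing. Also $H(0)=0$, and $H(1)>1$ because $H(1)\ge k/2\ge1$ and $k\ne\Phi_d$. This gives the unique $\theta^*$. Testing (5) with $\mathrm{Bin}(k,\theta^*)$ and $v=1$ shows that $\rho_{k,d}\ge F(\theta^*)$.

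For the converse, set $\mu=F'(\theta^*)/G'(\theta^*)$ and $\lambda=(1-\mu)F(\theta^*)$. At $\theta^*$ we have $G'=F'+FH'>F'>0$, so $0<\mu<1$. It suffices to show that $T_\mu(X,v)\le\lambda$ for all $X\in\mathcal E_k$ and $v\ge1$.

First let $X\sim\mathrm{Bin}(k,\theta)$ and $v=1$. The function $h(u)=(1+u)^d-\mu u^{d+1}-\lambda$ is strictly unimodal on $[0,\infty)$. By the choice of $\lambda$ and $\mu$, the polynomial $\sum_\ell\binom k\ell h(\ell)z^\ell$ has a multiple root at $z=\theta^*/(1-\theta^*)$. Descartes' rule requires at least two sign changes, and unimodality allows only the pattern $-,+,-$. The root is therefore double and is the only positive root, so the polynomial is nonpositive for $z\ge0$. Hence
$$F(\theta)\big(1-\mu H(\theta)\big)\le\lambda\qquad(0\le\theta\le1). \tag{8}$$
The sign pattern also shows that $h<0$ on $[k,\infty)$.

Next let $X\sim\mathrm{Bin}(k,\theta)$ and let $v\ge1$ be any real number. Choose $\theta'\le\theta$ with $H(\theta')=H(\theta)/v$. Then $F(\theta')\ge F(\theta)/v^d$, so by (8),
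$$T_\mu(X,v)=\frac{F(\theta)}{v^d}\big(1-\mu H(\theta')\big)\le\lambda.$$

Finally let $X=m>k$ be constant, and put $u=m/v$. If $u\le k$, then $(1+m)/v\le u(1+1/k)$, so $T_\mu(m,v)\le T_\mu(k,k/u)\le\lambda$ by the previous case. If $u>k$, then $T_\mu(m,v)\le h(u)+\lambda\le\lambda$. Thus $\rho_{k,d}=F(\theta^*)$.

For $d=1$ the defining equation reads $k(k-1)\theta^2=1$, which gives the stated value. In general, $\theta^*(k-\varepsilon(\theta^*))=1$ and $0\le\varepsilon\le d$. So $k\theta^*\to1$ and $G(\theta^*)\to B_{d+1}$ as $k\to\infty$. Monotonicity in $k$ holds by definition.

(c) The first statement follows from (a) and $\kappa^{d+1}<\nu_d<(\kappa+1)^{d+1}$. By (b), $\rho_{k,d}\ge B_{d+1}$ for every $k$. It therefore suffices to show that $\lambda_k(1/2)^{1/d}\le(1+o(1))\Phi_d/e$ when $k\ge(1+\delta)\Phi_d$.

The function $\psi(x)=x^{d+1}/(1+x)^d$ is increasing and convex, with $\psi(0)=0$ and $\psi(\Phi_d)=1$. For fixed $\eta>0$, the relation $d/\Phi_d\sim\ln\Phi_d$ gives
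$$\psi\big((1+\eta)\Phi_d\big)=\Phi_d^{\eta/(1+\eta)+o(1)}\to\infty.$$
Hence $\Psi:=\psi^{-1}(6)\sim\Phi_d$. We can write
$$T_{1/2}(X,v)=\mathbb E\left[\Big(\frac{1+X}v\Big)^d\Big(1-\frac{\psi(X)}{2v}\Big)\right].$$

Suppose $v\ge3$. By convexity $\psi(v\Psi/3)\ge2v$, so the integrand is positive only where $X<v\Psi/3$. Thus $T_{1/2}(X,v)\le((1+\Psi)/3)^d$, which suffices because $3>e$.

Suppose $v\le2$, $X\sim\mathrm{Bin}(m,\theta)$ with $m\ge k$, and $T_{1/2}(X,v)>0$. Then $H_{m,d}<4$. Now $H_{m,d}$ is the mean of $\psi(X)$ under the law of $X$ reweighted by $(1+X)^d$. Jensen's inequality and Lemma 2(c) therefore give $\varepsilon_{m,d}\le\Psi$. By Lemma 2(b), for large $d$,
$$m\theta\le\frac4{1-\Psi/k}\le K_\delta,$$
where $K_\delta$ depends only on $\delta$. For $t>0$, the inequality $x^d\le(d/(et))^de^{tx}$ yields
$$T_{1/2}(X,v)\le\mathbb E(1+X)^d\le\Big(\frac d{et}\Big)^d\exp\big(t+K_\delta e^t\big).$$
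With $e^t=d/\ln d$, the $d$th root of the right side is $(1+o(1))\,d/(e\ln d)$. ∎

## V. CONCLUSIONS

In polynomial congestion games, replacing individual strategies by centroids never raises the price of anarchy. It lowers it exactly when the minimum class size exceeds $\Phi_d$, and a single centroid attains the limit of polynomial-time approximation.

These are worst-case statements, and in a particular game a NE may be cheaper than an MCE. For ECFP, they bound the cost of the learned strategies when played independently, and say nothing about the costs paid during learning.

Formula (5) covers every $k$ and $d$, but we have not reduced it to closed form in the range $\Phi_d<k<1/(2^{1/d}-1)$, which contains no integer for $d\le2$. Doing so, and treating weighted players, are left for future work.
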